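# Explicit guarantees for dynamic switching of opinion patterns in undirected or structurally balanced signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents choosing between two options can be steered to a new opinion pattern by reversing the signs of the edges that separate a chosen set of agents from the rest. Bizyaeva, Amorim, Santos, Franci and Leonard predicted the outcome of such a switch on structurally balanced networks, under an unproved assumption about the stable manifold of the neutral state. For undirected networks we remove both that assumption and structural balance, at every level of attention between the first two bifurcation values. The prediction holds whenever a weighted cut lies below an explicit threshold, which is optimal in the worst case. In the same setting we bound the stable manifold explicitly. For strongly connected, balanced directed networks that satisfy a singular value condition, a centrality-weighted majority decides the outcome once it exceeds an explicit margin. In the worst case this margin is optimal to first order in the second singular value. For connected, balanced undirected networks we also treat sequential and gradual switching.

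## I. Introduction

Teams of robots and other networked systems must often reassign some of their members while they operate. A decentralized rule for doing so is useful only if one can tell in advance that the intended agents, and no others, will change task.

We study this question for the nonlinear opinion dynamics of [2] and the switching design of Bizyaeva, Amorim, Santos, Franci and Leonard [1]. In that design, the edges between a set $\mathcal W$ and its complement change sign. Theorem V.3 of [1] predicts which side then changes opinion, from the projection of the state onto a leading eigenvector. It requires structural balance. It also requires a bound $\varepsilon$ on the stable manifold of the origin, which is assumed and checked numerically [1, Assumption 1]. Estimating $\varepsilon$ and removing balance are both left open there.

For a closely related model, Fontan and Altafini located the equilibria [3], [4]. They showed that two opposite orthants lie in the basins of attraction when the graph is balanced, and that bistability persists on unbalanced undirected graphs. A switch, however, places the state outside those orthants. Later work treats several topics [5], large networks [6], and the range of validity of local reductions [7]. Basins of general monotone systems are studied in [8], and spectral conditions for a majority to win are known for discrete voting on expanders [9], [10]. To our knowledge, none of these works settles the two questions above.

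We make four contributions. First, for undirected signed graphs with attention between the first two bifurcation values, we prove the prediction of [1] under an explicit cut condition (Theorem IV.2) and give a formula for $\varepsilon$ (Theorem IV.3). The key step is to use the energy belonging to the *second* bifurcation value to analyze the flow at the actual level of attention. Second, for strongly connected balanced digraphs that satisfy a singular value condition, we replace Assumption 1 by an explicit majority margin (Theorem IV.4). Third, we show that the cut threshold and the leading term of the margin are optimal in the worst case, and that eigenvalues alone give no margin on digraphs. Fourth, on connected balanced undirected graphs, we justify sequential switching and the gradual edge law that was simulated in [1].

Section II fixes notation, and Section III presents the model and its energies. Section IV contains the switching theorems and Section V their limits. Section VI returns to task allocation, and Section VII concludes.

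## II. Notation and Mathematical Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the associated vector and operator norms. The relations $\succeq$ and $\succ$ are componentwise.

Let $\mathcal G$ be a simple signed graph on $\mathcal V=\{1,\dots,N\}$, with adjacency matrix $A=(a_{ik})$ and $a_{ik}\in\{0,\pm1\}$. It is *undirected* if $A=A^T$. In all cases below, $A$ has a simple real eigenvalue $\lambda^*$ of largest real part. Its right and left eigenvectors $v,w$ satisfy $\langle w,v\rangle=1$, and we take $w=v$ for undirected graphs. Among the remaining eigenvalues, $\lambda_2$ has the largest real part.

For $\mathcal W\subset\mathcal V$, put $\theta_i=-1$ on $\mathcal W$ and $\theta_i=1$ elsewhere, and let $\Theta=\operatorname{diag}(\theta_i)$. The *switched graph* $\mathcal G^{\mathcal W}$ has adjacency matrix $\Theta A\Theta$. A graph is *structurally balanced* if some switching makes all its edges positive.

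We use the Perron–Frobenius theorem and the following standard fact [16].

**Proposition II.1 (Comparison).** *Let $f$ be a $C^1$ vector field on $\mathbb R^N$ whose Jacobian has nonnegative off-diagonal entries. Its flow preserves $\succeq$. If $f(x)\succeq0$ (respectively $\preceq0$), the solution starting at $x$ is nondecreasing (respectively nonincreasing).*

## III. Nonlinear Opinion Dynamics Model

As in [1], the opinions $x\in\mathbb R^N$ obey
$$\dot x=-d\,x+u\,S(\alpha x+\gamma Ax),\tag{1}$$
with damping $d>0$, attention $u>0$, and weights $\alpha\ge0$, $\gamma>0$. The saturation $S$ acts componentwise. It is odd, bounded and $C^3$, with $S'(0)=1$ and $S''<0$ on $(0,\infty)$.

Let $\bar S=\sup S$. These hypotheses imply that $0<S'\le1$ and that $S^{-1}$ is convex on $[0,\bar S)$. Moreover, $\psi(y)=S(y)/y$, with $\psi(0)=1$, decreases strictly in $|y|$.

The first two bifurcation values are
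$$u^*=\frac{d}{\alpha+\gamma\lambda^*},\qquad u_2=\frac{d}{\alpha+\gamma\operatorname{Re}\lambda_2},$$
with $u_2=\infty$ if its denominator is not positive. From now on we measure time in units of $1/d$ and opinions in units of $u/d$. Then (1) becomes
$$\dot x=-x+S(Bx)=-x+M(x)Bx,\tag{2}$$
where
$$B=(b_{ik})=\tfrac ud(\alpha I+\gamma A),\qquad M(x)=\operatorname{diag}\big(\psi((Bx)_i)\big).$$
The leading eigenvalue of $B$ is $\kappa=u/u^*$. On the box $\Omega=(-\bar S,\bar S)^N$, the quantities $|S((Bx)_i)|$ are bounded away from $\bar S$. Hence each solution that starts in $\Omega$ stays in a compact subset of $\Omega$.

If $B$ is symmetric, we denote its eigenvalues by $\kappa=\beta_1\ge\beta_2\ge\dots\ge\beta_N$ and set
$$\rho=\max\{\beta_2,0\}=u/u_2 .$$
Thus $u\in(u^*,u_2)$ means $\rho<1<\kappa$. The results of this section allow arbitrary real weights in $B$.

### A. A family of energies

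For symmetric $B$, $c\in[0,1]$ and $x\in\Omega$, define
$$E_c(x)=\sum_i\int_0^{x_i}S^{-1}(c\xi)\,d\xi-\tfrac12\langle x,Bx\rangle .$$
The function $E_1$ is Hopfield's energy [11]. The function $E_c$ is the energy the network would have at attention $u/c$, so $E_\rho$ belongs to $u_2$. The next inequality plays a role similar to that of Dirichlet quotient estimates for parabolic equations [12].

**Lemma III.1 (Dissipation).** *Let $B$ be symmetric and $c\in[0,1]$. Along solutions of (2) in $\Omega$,*
$$\dot E_c\le-2(1-c)E_c-\|\dot x+(1-c)x\|^2 .\tag{3}$$
*In particular, $\{x\in\Omega:E_c(x)<0\}$ is forward-invariant.*

*Proof.* Put $y=Bx$ and $s=S^{-1}(cx)$. Then $\nabla E_c=s-y$ and $\dot x=S(y)-S(s)-(1-c)x$, so
$$\dot E_c=-\langle y-s,S(y)-S(s)\rangle-(1-c)\langle s-y,x\rangle .$$
Since $0<S'\le1$, the first inner product is at least $\|S(y)-S(s)\|^2=\|\dot x+(1-c)x\|^2$. Convexity and oddness of $S^{-1}$ give $2\int_0^{x_i}S^{-1}(c\xi)\,d\xi\le x_is_i$. Hence $\langle s-y,x\rangle\ge2E_c$. ∎

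### B. Equilibria

The next two propositions are versions, for (2), of results in [3], [4]. We include short proofs. The first uses the symmetrization argument of Brezis and Oswald [13].

**Proposition III.2 (Bistability).** *Let $B$ be symmetric with $\rho<1<\kappa$. Then (2) has exactly three equilibria, $0$ and $\pm x^*$, where $\langle v,x^*\rangle>0$. Every solution in $\Omega$ converges to one of them.*

*Proof.* By (3) with $c=1$ and LaSalle's principle, solutions approach the set of equilibria. Since $E_1(\delta v)<0$ for small $\delta>0$, there is a nonzero equilibrium $x$. Put $M=M(x)$.

The matrix $M^{-1}-B$ annihilates $x$. It is positive definite on $v^\perp$, because $M_{ii}\le1$ and $\beta_2<1$. It is therefore positive semidefinite with kernel $\mathbb Rx$, and $\langle v,x\rangle\ne0$.

Let $x'$ be another nonzero equilibrium, with matrix $M'$. Then
$$0\le\langle x',(M^{-1}-B)x'\rangle+\langle x,(M'^{-1}-B)x\rangle=\sum_i\big(M_{ii}^{-1}-M_{ii}'^{-1}\big)\big(x_i'^2-x_i^2\big).$$
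Now $M_{ii}^{-1}=1/\psi(S^{-1}(x_i))$ increases strictly with $|x_i|$, so each summand is negative unless $|x_i|=|x_i'|$. Hence $M=M'$ and $x'=\pm x$. Limit sets are connected, so every solution converges. ∎

**Proposition III.3 (Agreement).** *Let $B$ be nonnegative and irreducible with $\kappa>1$. Then (2) has a unique equilibrium $x^*\succ0$, and it attracts every $x(0)\succ0$.*

*Proof.* Take $v\succ0$. For small $\delta>0$ and for $R\ge\bar S$, the solutions starting at $\delta v$ and $(R,\dots,R)$ are respectively nondecreasing and nonincreasing. Both converge to positive equilibria, and any $x(0)\succ0$ lies between two such starting points. It remains to prove uniqueness.

Let $x,x'$ be positive equilibria and $s=\min_i x_i'/x_i$. If $s<1$, then $x'\succeq S(sBx)\succ sx$, which is impossible. So $x'\succeq x$, and by symmetry $x'=x$. ∎

If $\mathcal G$ is strongly connected and balanced, we define $x^*$ by switching to positive edges, applying Proposition III.3, and switching back.

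## IV. Dynamic Switching

Suppose that the network is near $x^*$ and that $\mathcal G$ is replaced by $\mathcal G^{\mathcal W}$ at $t=0$. By oddness, starting near $-x^*$ is equivalent. The variable $z=\Theta x$ solves (2) on the original graph [1, Theorem IV.2], and it starts near $\Theta x^*$. Define
$$m(\mathcal W)=\frac{\langle w,\Theta x^*\rangle}{\langle w,x^*\rangle}=1-2\,\frac{\sum_{i\in\mathcal W}w_ix_i^*}{\sum_{i\in\mathcal V}w_ix_i^*}.$$
The conclusion of [1, Theorem V.3] is that $m(\mathcal W)\neq0$ and
$$x(t)\to\operatorname{sign}(m(\mathcal W))\,\Theta x^*\quad\text{for all }x(0)\text{ in a neighborhood of }x^*.\tag{P}$$
We say that the switch *succeeds* if the limit is $\Theta x^*$. We call it *inverted* if the limit is $-\Theta x^*$, in which case the agents outside $\mathcal W$ change sign.

### A. Undirected signed graphs

**Lemma IV.1 (Regions of attraction).** *Let $\mathcal G$ be undirected and $u\in(u^*,u_2)$. Let $z$ solve (2) with $z(0)\in\Omega$ and $E_\rho(z(0))<0$. Then $a(t)=\langle v,z(t)\rangle$ never vanishes, and $z(t)\to\operatorname{sign}(a(0))\,x^*$.*

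*Proof.* By continuity, $E_c(z(0))<0$ for some $c\in(\rho,1)$. By Lemma III.1, $E_c(z(t))<0$ for all $t\ge0$. Since $|S^{-1}(s)|\ge|s|$, this gives
$$c\|z\|^2<\langle z,Bz\rangle\le\rho\|z\|^2+(\kappa-\rho)a^2.$$
Therefore
$$(\kappa-\rho)\,a^2>(c-\rho)\|z\|^2,\tag{4}$$
and $a$ keeps its sign.

Suppose that $z(t)\to0$. Then (4) yields $\dot a=(\kappa-1)a+o(\|z\|)=(\kappa-1+o(1))a$. So $|a|$ eventually increases, a contradiction. Proposition III.2 now identifies the limit. ∎

Put $y^*=Bx^*$ and $M^*=M(x^*)$, so that $x^*=M^*y^*$. Define
$$\operatorname{vol}(\mathcal W)=\sum_{i\in\mathcal W}x_i^*y_i^*,\qquad \operatorname{cut}(\mathcal W)=\sum_{i\in\mathcal W,\ k\notin\mathcal W}b_{ik}x_i^*x_k^* .$$
Each term $x_i^*y_i^*$ is nonnegative. An agent can compute its contribution to both sums from its own opinion and those of its neighbors.

**Theorem IV.2 (Cut condition).** *Let $\mathcal G$ be an undirected signed graph, balanced or not, and let $u\in(u^*,u_2)$. Then (P) holds whenever $2\operatorname{cut}(\mathcal W)<-E_\rho(x^*)$. In particular, it holds whenever*
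$$\operatorname{cut}(\mathcal W)<\frac14\Big(1-\frac u{u_2}\Big)\operatorname{vol}(\mathcal V).\tag{5}$$
*Under (5), the sets $\mathcal W$ and $\mathcal V\setminus\mathcal W$ have different volumes, and the switch succeeds exactly when $\mathcal W$ has the smaller one.*

*Proof.* We have
$$\langle\Theta x^*,B\Theta x^*\rangle=\operatorname{vol}(\mathcal V)-4\operatorname{cut}(\mathcal W).\tag{6}$$
The integrals in $E_\rho$ are even in each coordinate, so $E_\rho(\Theta x^*)=E_\rho(x^*)+2\operatorname{cut}(\mathcal W)$. The first claim follows from Lemma IV.1, whose hypothesis is an open condition.

By convexity,
$$2\int_0^{x_i^*}S^{-1}(\rho\xi)\,d\xi\le\rho\,x_i^*S^{-1}(x_i^*)=\rho\,x_i^*y_i^*.$$
Thus $-E_\rho(x^*)\ge\frac12(1-\rho)\operatorname{vol}(\mathcal V)$, and (5) is sufficient.

For the last claim, let $Q(z)=\langle z,(B-\rho M^{*-1})z\rangle$. This form is nonpositive on $v^\perp$, and $(B-\rho M^{*-1})x^*=(1-\rho)y^*$. Write $m=m(\mathcal W)$ and $z=\operatorname{sign}(m)\Theta x^*$. Since $z-|m|x^*\perp v$,
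$$0\ge Q(z-|m|x^*)=Q(z)-2|m|(1-\rho)\langle y^*,z\rangle+m^2Q(x^*).$$
Here $Q(x^*)>0$, and $Q(z)>0$ by (5) and (6). Hence $\langle y^*,z\rangle>0$. So $m$ has the sign of $\langle y^*,\Theta x^*\rangle=\operatorname{vol}(\mathcal V)-2\operatorname{vol}(\mathcal W)$. ∎

The usual energy test would require $2\operatorname{cut}(\mathcal W)<-E_1(x^*)$. Relative to $\operatorname{vol}(\mathcal V)$, that threshold tends to zero as $u\downarrow u^*$, whereas the one in (5) stays positive.

**Corollary IV.2.1 (Volume conditions).** *In the setting of Theorem IV.2, let $\phi=\operatorname{vol}(\mathcal W)/\operatorname{vol}(\mathcal V)$ and $\beta_-=\max\{0,-\beta_N\}$. The switch succeeds if either*

1. *$1-2\phi>\sqrt{(\rho+\beta_-)/(1+\beta_-)}$, or*
2. *$\mathcal G$ is connected and balanced, and $\phi<(1-\rho)/4$.*

*Proof.* 1) Write $\Theta x^*=(1-2\phi)x^*+\zeta$. Then $\langle y^*,\zeta\rangle=0$, and
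$$\|\zeta\|^2\le\langle\zeta,M^{*-1}\zeta\rangle=\big(1-(1-2\phi)^2\big)\operatorname{vol}(\mathcal V).$$
So the left side of (6) is at least $[(1+\beta_-)(1-2\phi)^2-\beta_-]\operatorname{vol}(\mathcal V)$. This exceeds $\rho\operatorname{vol}(\mathcal V)$, which gives (5).

2) All terms $b_{ik}x_i^*x_k^*$ are nonnegative, so $\operatorname{cut}(\mathcal W)\le\operatorname{vol}(\mathcal W)$. ∎

The last term of (3) also controls solutions that have not yet entered the region of Lemma IV.1. This gives the constant sought in [1]. For $p\in\{2,3\}$ set
$$L_p=\sup_{y\ne0}\frac{|y-S(y)|}{|y|^p},\qquad \omega_p=\kappa-1+p(1-\rho),\qquad h=\frac{S^{-1}(\rho\bar S)}{\bar S}-\beta_N\ge0.$$
Both $L_2$ and $L_3$ are finite, and $L_3=1/3$ for $S=\tanh$.

**Theorem IV.3 (Explicit bound on the stable manifold).** *Let $\mathcal G$ be undirected, $u\in(u^*,u_2)$ and $p\in\{2,3\}$. Define*
$$\varepsilon_p=\frac{L_p\|v\|_\infty\|B\|^p}{\omega_p}\Big(1+\sqrt{h/\omega_p}\Big)^p .$$
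*If $z(0)\in\Omega$ and $|\langle v,z(0)\rangle|>\varepsilon_p\|z(0)\|^p$, the solution of (2) converges to $\operatorname{sign}(\langle v,z(0)\rangle)\,x^*$. Consequently:*

1. *Every $z\in\Omega$ on the stable manifold of the origin satisfies $|\langle v,z\rangle|\le\varepsilon_p\|z\|^p$.*
2. *(P) holds whenever $|\langle v,\Theta x^*\rangle|>\varepsilon_p\|x^*\|^p$.*

*Proof.* By Lemma IV.1 we may assume $E_\rho(z(0))\ge0$. By Lemma III.1, the times at which $E_\rho(z(t))\ge0$ form a closed interval $J$ beginning at $0$.

Put $\zeta(t)=e^{(1-\rho)t}z(t)$. Inequality (3) reads
$$\tfrac{d}{dt}\big(e^{2(1-\rho)t}E_\rho\big)\le-\|\dot\zeta\|^2 .$$
Convexity of $S^{-1}$ gives $E_\rho(z)\le\frac h2\|z\|^2$ on $\Omega$. Therefore $\int_0^t\|\dot\zeta\|^2\le\frac h2\|z(0)\|^2$ for $t\in J$. By the Cauchy–Schwarz inequality,
$$\|z(t)\|\le e^{-(1-\rho)t}\big(1+\sqrt{ht/2}\big)\|z(0)\|,\qquad t\in J.$$

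The projection $a=\langle v,z\rangle$ satisfies $\dot a=(\kappa-1)a-\langle v,Bz-S(Bz)\rangle$. The last term has modulus at most $L_p\|v\|_\infty\|B\|^p\|z\|^p$. Minkowski's inequality and the bound $\Gamma(1+p/2)^{1/p}\le\sqrt2$ give
$$\int_0^\infty e^{-\omega_pt}\big(1+\sqrt{ht/2}\big)^p\,dt\le\omega_p^{-1}\Big(1+\sqrt{h/\omega_p}\Big)^p .$$
Hence, for $t\in J$,
$$|e^{-(\kappa-1)t}a(t)-a(0)|\le\varepsilon_p\|z(0)\|^p<|a(0)| .$$
So on $J$ the projection keeps its sign, and $|a(t)|$ is at least a positive multiple of $e^{(\kappa-1)t}$. As $z$ is bounded, $J$ is bounded. Lemma IV.1 applies just after its right endpoint. ∎

For $p=2$, part 2 is [1, Theorem V.3] for undirected graphs, with an explicit $\varepsilon$ and with neither balance nor Assumption 1. As $u\downarrow u^*$, the constants $\varepsilon_p$ stay bounded while $x^*\to0$ tangentially to $v$ [1, Proposition III.1]. So any set with $\sum_{i\in\mathcal W}v_i^2<1/2$ switches successfully for $u$ close enough to $u^*$.

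### B. Structurally balanced directed graphs

The energies above are not available on digraphs. We use an invariant cone instead, in the spirit of differential positivity [14].

Let $\mathcal G$ be strongly connected and balanced, so that $w_iv_i>0$ for all $i$. Define
$$D=\operatorname{diag}\big(\sqrt{w_i/v_i}\big),\qquad \hat B=DBD^{-1},\qquad \hat v=Dv,\qquad C=\hat B-\kappa\hat v\hat v^T .$$
Then $\|\hat v\|=1$ and $C\hat v=C^T\hat v=0$. Let $\sigma=\|C\|$, and let $\rho\in[0,\sigma]$ be the largest eigenvalue of $(C+C^T)/2$. For undirected graphs this agrees with the earlier definition of $\rho$.

After switching to positive edges, the Perron–Frobenius theorem applied to $\hat B^T\hat B$ and to $\hat B+\hat B^T$ gives $\|\hat B\|=\kappa$ and $\rho<\kappa$. In particular, $\sigma\le\kappa$ is the second singular value of $\hat B$. Finally, set
$$\mu_0=\frac{1-\rho}{\kappa-\rho},\qquad g=\kappa\mu_0-\frac{\rho+\sigma}2,\qquad \Delta=g^2-4\sigma\kappa\mu_0(1-\mu_0).$$

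**Theorem IV.4 (Weighted majority).** *Let $\mathcal G$ be strongly connected and balanced, and let $u>u^*$. Suppose that*
$$\rho<1,\qquad g>0,\qquad \Delta>0.\tag{7}$$
*Then (P) holds whenever*
$$|m(\mathcal W)|>m_0:=\frac{2\sigma\sqrt{1-\mu_0}}{g+\sqrt\Delta}.$$
*For each such graph, (7) holds when $u$ is close enough to $u^*$, and $m_0\to0$ as $u\downarrow u^*$. Condition (7) also holds whenever $\sigma\le1/7$. In that case, with an absolute implied constant,*
$$m_0=\sigma\sqrt{1-u^*/u}\;\big(1+O(\sigma)\big).\tag{8}$$

*Proof.* All quantities in the statement are invariant under switching, so we may assume that $B$ is nonnegative and $v,w\succ0$. Replacing $\Theta$ by $-\Theta$ if necessary, we assume $m=m(\mathcal W)>m_0$. Let $z$ solve (2) with $z(0)=\Theta x^*$. By Proposition III.3 and continuous dependence, it suffices to show that $z(t)\succ0$ at some time.

*Step 1: bounding the saturation.* Comparison gives $-x^*\preceq z(t)\preceq x^*$. So $M(t):=M(z(t))$ satisfies $M^*\le M(t)\le I$ entrywise. The vector $\hat z=Dz$ solves the linear system
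$$\dot\zeta=-\zeta+M(t)\hat B\zeta.\tag{9}$$
Put $\hat x=Dx^*$, $a^*=\langle\hat v,\hat x\rangle$ and $Z=\langle\hat x,M^{*-1}\hat x\rangle\ge\|\hat x\|^2$. The equilibrium equation gives
$$Z=\langle\hat x,\hat B\hat x\rangle\le(\kappa-\rho)a^{*2}+\rho Z,$$
so $a^{*2}\ge\mu_0Z$. By the Cauchy–Schwarz inequality, $a^{*2}\le\langle\hat v,M^*\hat v\rangle Z$. Hence
$$a^*\ge\sqrt{\mu_0}\,\|\hat x\|,\qquad \mu(t):=\langle\hat v,M(t)\hat v\rangle\ge\mu_0.\tag{10}$$

*Step 2: an invariant cone.* Write a solution of (9) as $\zeta=a\hat v+\zeta_\perp$ with $\zeta_\perp\perp\hat v$, and let $r=\|\zeta_\perp\|$. The vector $f=M\hat v-\mu\hat v$ is orthogonal to $\hat v$ and satisfies $\|f\|^2\le\mu(1-\mu)$. We have
$$\dot a=(\kappa\mu-1)a+\langle f,C\zeta_\perp\rangle,\qquad r\dot r=-r^2+\kappa a\langle f,\zeta_\perp\rangle+\langle\zeta_\perp,MC\zeta_\perp\rangle .$$
Since $\|M-\frac12I\|\le\frac12$, the last term is at most $\bar\sigma r^2$, where $\bar\sigma=(\rho+\sigma)/2$. Thus, for $q>0$, at any point with $a=qr>0$,
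$$\frac{\dot a-q\dot r}{r\sqrt\mu}\ge\Big(\kappa\sqrt\mu-\frac{\bar\sigma}{\sqrt\mu}\Big)q-\sqrt{1-\mu}\,(\sigma+\kappa q^2).$$
The right side increases with $\mu$. For $\mu=\mu_0$ and $q=s\sqrt{\mu_0}$ it equals
$$gs-\sqrt{1-\mu_0}\,(\sigma+\kappa\mu_0s^2).$$
By (7), this quadratic in $s$ has two distinct roots, and the smaller is $m_0$. Choose $s\in(m_0,m)$ between the roots. Then the cone $\mathcal C=\{a\ge qr\}$ is forward-invariant for (9).

The point $\hat z(0)$ has $a=ma^*$ and $r\le\|\hat z(0)\|=\|\hat x\|$. By (10), it lies in the interior of $\mathcal C$.

*Step 3: reaching the positive orthant.* Let $U(t,t')$ be the transition matrix of (9). Put $\zeta(t)=U(t,0)\hat v\succ0$ and $\eta_i=\hat z_i/\zeta_i$. For some $\delta>0$ we have $\hat z(0)-\delta\hat v\in\mathcal C$. Hence $\langle\hat v,\hat z(t)-\delta\zeta(t)\rangle\ge0$, and so $\max_i\eta_i(t)\ge\delta$ for all $t$.

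We finish with Doeblin's contraction argument. For integers $n\ge0$,
$$e^{M^*\hat B-I}\le U(n+1,n)\le e^{\hat B-I}\quad\text{entrywise}.$$
By irreducibility, all these entries lie in a fixed interval $[c_1,c_2]$ with $c_1>0$. Now $\eta(n+1)=R_n\eta(n)$, where $R_n$ is row-stochastic and
$$(R_n)_{ik}=\frac{U_{ik}(n+1,n)\,\zeta_k(n)}{\zeta_i(n+1)}\ge\frac{c_1}{c_2}\,\frac{\zeta_k(n)}{\sum_j\zeta_j(n)} .$$
Each step therefore multiplies $\max_i\eta_i-\min_i\eta_i$ by at most $1-c_1/c_2$. So $\min_i\eta_i(n)>0$ for large $n$, that is, $z(n)\succ0$.

*Step 4: the two parameter ranges.* The ratios $\sigma/\kappa\le1$ and $\rho/\kappa<1$ do not depend on $u$. As $\kappa\downarrow1$, we thus have $\mu_0\to1$, and $g$ has a positive limit. This gives (7) and $m_0\to0$.

If $\sigma\le1/7$, put $k=\kappa\mu_0\in[1-\sigma,1]$, so that $k\ge6\sigma$. Then $g\ge k-\sigma>0$ and $\Delta\ge k(k-6\sigma)+\sigma^2>0$. Moreover, $g$ and $\Delta$ are $1+O(\sigma)$, and $1-\mu_0=(1-1/\kappa)/(1-\rho/\kappa)$. This proves (8). ∎

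If all edges are positive and all in-degrees and out-degrees are equal, then $m(\mathcal W)=1-2|\mathcal W|/N$. Under (7), every set with $|\mathcal W|<(1-m_0)N/2$ then switches successfully. This is a rigorous form of the practical rule $|\mathcal W|<N/2$ suggested in [1].

## V. Limits of the Guarantees

Our conditions are sufficient, and an individual graph may tolerate larger switches. Over all graphs, however, neither the threshold in (5) nor the leading term in (8) can be improved. The examples consist of two equal communities and a small, strongly connected core. The core tilts the leading eigenvector but has almost no effect on the dynamics.

**Theorem V.1 (Worst-case optimality).** *Fix $S$, $\kappa_0>1$, $\rho_0\in[0,1)$ and $\eta\in(0,1)$. For each item below there exist a connected undirected simple graph with positive edges, parameters with $u\in(u^*,u_2)$ and $|\kappa-\kappa_0|<\eta$, and a set $\mathcal W$ with $m(\mathcal W)>0$, such that the switch is inverted and:*

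1. *$|\rho-\rho_0|<\eta$ and $\operatorname{cut}(\mathcal W)<\big(\frac14(1-\rho)+\eta\big)\operatorname{vol}(\mathcal V)$;*
2. *$0<\sigma<\eta$ and $m(\mathcal W)>(1-\eta)\,\sigma\sqrt{1-1/\kappa}$.*

*Proof.* For item 2 we take $\rho_0=0$ in the construction.

*Step 1: a matrix of order three.* Let $e_0=(1,0,0)$ and $e_\pm=(0,1,\pm1)/\sqrt2$, with coordinates indexed by $0,1,2$. For $\kappa_1\in(1,\kappa_0)$ and $\chi>0$, put
$$e=\sqrt{1-\kappa_1/\kappa_0}\;e_0+\sqrt{\kappa_1/\kappa_0}\;e_+,\qquad K=\kappa_0ee^T+\rho_0e_-e_-^T+\chi(e_0e_-^T+e_-e_0^T).$$
For small $\chi$, all entries of $K$ are positive. As $\chi\to0$, its eigenvalues tend to $\kappa_0,\rho_0,0$, and its unit Perron vector $\bar v$ tends to $e$. If $\kappa$ is its Perron eigenvalue, then $(\kappa-\rho_0)\langle\bar v,e_-\rangle=\chi\langle\bar v,e_0\rangle$. Hence
$$\bar m:=\frac{\langle\bar v,e_-\rangle}{\langle\bar v,e_+\rangle}=\frac{\chi}{\kappa_0-\rho_0}\sqrt{\frac{\kappa_0-\kappa_1}{\kappa_1}}\,(1+o(1))>0 .$$
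For $\rho_0=0$, the characteristic polynomial is $\lambda^2(\lambda-\kappa_0)-\chi^2(\lambda-\kappa_1)$. Its two small roots are $\pm\chi\sqrt{\kappa_1/\kappa_0}\,(1+o(1))$. So the second singular value $\sigma$ of $K$ satisfies
$$\bar m/\sigma\to\kappa_1^{-1}\sqrt{1-\kappa_1/\kappa_0}\qquad(\chi\to0).\tag{11}$$

*Step 2: a weighted network.* Take three classes of nodes, of sizes $n_0=1$ and $n_1=n_2=\ell$. For $i$ in class $p$ and $j$ in class $q$, including $i=j$, set $b_{ij}=K_{pq}/\sqrt{n_pn_q}$. The nonzero eigenvalues of $B$ are those of $K$.

For a state $z$, let $X_0=z_0/\sqrt\ell$, and let $X_1,X_2$ be the means of $z$ over classes 1 and 2. Every node $i$ of class $p$ has input $(Bz)_i=\sqrt{\ell/n_p}\,(KX)_p$. Also,
$$\langle z,Bz\rangle=\ell\langle X,KX\rangle,\qquad \langle v,z\rangle=\sqrt\ell\,\langle\bar v,X\rangle.$$
Since $|X_0|\le\bar S/\sqrt\ell$, the pair $Y=(X_1,X_2)$ obeys, up to a uniform error $O(\ell^{-1/2})$,
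$$\dot Y=-Y+S(K'Y),\qquad K'=\frac12\begin{pmatrix}\kappa_1+\rho_0&\kappa_1-\rho_0\\ \kappa_1-\rho_0&\kappa_1+\rho_0\end{pmatrix}.\tag{12}$$
By Proposition III.2, the equilibria of (12) are $0$ and $\pm(\xi,\xi)$, where $\xi=S(\kappa_1\xi)>0$.

The equilibrium $x^*$ is constant on classes. The state equal to $0$ on class 0 and to $\xi$ elsewhere has $\dot z\succeq0$, so it lies below $x^*$. As $\ell\to\infty$, every limit point of $(X_1^*,X_2^*)$ is an equilibrium of (12). Therefore $X^*\to(0,\xi,\xi)$.

Fix a small $\delta>0$. Let $\mathcal W$ consist of class 2 and $\lceil\delta\ell\rceil$ nodes of class 1. For $z(0)=\Theta x^*$ we get $Y(0)\to((1-2\delta)\xi,-\xi)$. Along the solution of (12) from this point, $\Sigma=Y_1+Y_2$ satisfies
$$\dot\Sigma=(\kappa_1s(t)-1)\Sigma,$$
where $s(t)$ is the mean of $S'$ between $(K'Y)_1$ and $-(K'Y)_2$. So $\Sigma$ stays negative. It cannot tend to zero together with $Y$, since then $s(t)\to1$ and $|\Sigma|$ would grow. Hence $Y(t)\to-(\xi,\xi)$.

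By continuous dependence, for large $\ell$ all inputs in the weighted network are below $-\xi/2$ on a time interval of any prescribed length. Consequently $z(t_1)\prec0$ at some time $t_1$. By Proposition III.3 and oddness, the switch is inverted.

Letting $\ell\to\infty$ and then $\delta\to0$, and using (6), we obtain
$$m(\mathcal W)\to\bar m,\qquad \frac{\operatorname{cut}(\mathcal W)}{\operatorname{vol}(\mathcal V)}\to\frac14\Big(1-\frac{\rho_0}{\kappa_1}\Big).$$
Choose, in this order, $\kappa_1$ close to 1, $\chi$ small, $\delta$ small and $\ell$ large. Together with (11), this gives all the stated strict inequalities for the weighted network.

*Step 3: a simple graph.* Fix $\bar b>\max b_{ij}$ and a large odd $n$. Replace node $i$ by the cell $\{i\}\times\mathbb Z_n$. For $i\le j$, form $J_{ij}=J_{ji}\subset\mathbb Z_n\setminus\{0\}$ by including each pair $\{s,-s\}$ independently with probability $b_{ij}/\bar b$. Join $(i,s)$ to $(j,s')$ when $s-s'\in J_{ij}$. Take $\alpha=0$ and $u\gamma/d=\bar b/n$, and switch the cells belonging to $\mathcal W$.

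By Hoeffding's inequality and a union bound, the sets can be chosen so that $\bar b|J_{ij}|/n\to b_{ij}$ and all their nontrivial Fourier coefficients are $O(\sqrt{n\log n})$. The new interaction matrix then acts on cell-constant vectors by a matrix $B_n\to B$, and its norm on the orthogonal complement tends to zero. For large $n$, its leading eigenvalue is simple with a positive eigenvector, so the graph is connected.

Cell-constant states evolve by (2) with matrix $B_n$. The positive equilibria for $B_n$ are bounded below by a fixed small multiple of $v$, so they converge to $x^*$ by uniqueness. All the strict inequalities, including $z(t_1)\prec0$, therefore persist for large $n$. ∎

On digraphs, condition (7) cannot be replaced by $u<u_2$ with a margin that depends only on the eigenvalues.

**Proposition V.2 (Eigenvalues do not suffice).** *Let $S=\tanh$, $\alpha=0$ and $u\ge6u^*$. There is a sequence of strongly connected digraphs with positive edges and eigenvalue set $\{3,0,-1\}$, so that $u_2=\infty$, together with nonempty sets $\mathcal W$ such that $|\mathcal W|/N\to0$ and $m(\mathcal W)\to1$, yet no agent of $\mathcal W$ ever changes sign when $x(0)=x^*$.*

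*Proof.* Take the Kautz digraph whose vertices are the words of length $n\ge2$ over $\{0,1,2,3\}$ with no two consecutive letters equal. The neighbors of $s_1\dots s_n$ are the words $s_2\dots s_ns$ with $s\ne s_n$. This is an iterated line digraph of the complete digraph on four vertices. It is therefore strongly connected, has in-degree and out-degree 3, and has the stated eigenvalues. All entries of $x^*$ equal some $\xi\in(0,1)$.

Let $\mathcal W$ be the set of words that avoid the letter $0$. Then $|\mathcal W|/N=\frac34(\frac23)^{n-1}$, and each agent in $\mathcal W$ has two of its three neighbors in $\mathcal W$.

Let $\bar z$ equal $-3\xi/4$ on $\mathcal W$ and $\xi$ elsewhere. Outside $\mathcal W$, the vector field (2) at $\bar z$ is nonpositive. On $\mathcal W$ it equals
$$\tfrac34\xi-\tanh(\kappa\xi/6)\le\xi\big(\tfrac34-\tanh1\big)<0 .$$
Since $\Theta x^*\preceq\bar z$, comparison gives $z(t)\preceq\bar z$. Thus $x_i(t)\ge3\xi/4$ for all $i\in\mathcal W$ and $t\ge0$. ∎

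That a cohesive group can hold its opinion is a familiar mechanism; see [15, Proposition 2]. In this example the eigenvalues do not detect the group.

## VI. Applications to Multi-Robot Task Allocation

In this section $\mathcal G$ is connected, undirected and balanced, and $u\in(u^*,u_2)$. The sign of $x_i$ indicates the task of robot $i$.

*a) Reallocation in rounds.* Volumes and cuts do not change when the graph and its equilibrium are switched together. Since (P) holds on a neighborhood of the equilibrium, certified switches can be performed one after another, with sufficiently long finite pauses.

Suppose that each robot has volume below $V_0=\frac14(1-\rho)\operatorname{vol}(\mathcal V)$. Split any target set into single robots, and merge two batches whenever their total volume is below $V_0$. At the end, any two batches together have volume at least $V_0$, so there are at most $8/(1-\rho)$ batches. By Corollary IV.2.1, every allocation can be reached in at most $8/(1-u/u_2)$ rounds, whatever the size of the team.

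*b) Gradual switching.* In [1], the edges are also allowed to relax according to
$$\tau_a\dot a_{ik}=-a_{ik}+a_{ik}(0)\theta_i\theta_k.\tag{13}$$
Let $\tau=d\,\tau_a>0$ be this time constant in our units.

**Proposition VI.1 (Gradual switching).** *Let $\mathcal G$ be connected, undirected and balanced, with $u\in(u^*,u_2)$ and $x(0)=x^*$. Suppose that, for some $c\in[\rho,1]$ with $2(1-c)\tau<1$,*
$$2\operatorname{cut}(\mathcal W)<-\big(1-2(1-c)\tau\big)E_c(x^*).$$
*Then, under (13), $x(t)\to\operatorname{sign}(m(\mathcal W))\,\Theta x^*$. In particular, the condition $2\operatorname{cut}(\mathcal W)<-E_1(x^*)$ suffices for every $\tau_a>0$.*

*Proof.* We may assume that $B$ is nonnegative and, by continuity, that $c>\rho$. The variable $z=\Theta x$ solves (2) with the matrix $B(t)=B+e^{-t/\tau}H$, where $H=\Theta B\Theta-B$. Since $|b_{ik}(t)|\le b_{ik}$, the box $-x^*\preceq z\preceq x^*$ is invariant. On this box, $|\langle z,Hz\rangle|\le4\operatorname{cut}(\mathcal W)$.

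Put $\nu=2(1-c)$ and $F_c(t)=E_c(z)-\frac12e^{-t/\tau}\langle z,Hz\rangle$, so that $F_c(0)=E_c(x^*)$. The pointwise computation of Lemma III.1, applied to $B(t)$, gives
$$\dot F_c\le-\nu F_c-\|\dot z+(1-c)z\|^2+\tfrac2\tau e^{-t/\tau}\operatorname{cut}(\mathcal W).\tag{14}$$
Integrating, and using $E_c(z)\le F_c+2e^{-t/\tau}\operatorname{cut}(\mathcal W)$, we obtain
$$e^{\nu t}E_c(z(t))\le E_c(x^*)+\frac{2\operatorname{cut}(\mathcal W)}{1-\nu\tau}<0 .$$
Hence (4) holds for all $t$, and $a=\langle v,z\rangle$ keeps its sign.

Inequality (14) also holds with $c=1$, and then gives $\int_0^\infty\|\dot z\|^2<\infty$. Since $\dot z$ is uniformly continuous, $\dot z\to0$. Thus $z$ converges to an equilibrium of (2) with matrix $B$. If the limit were $0$, we would again have $\dot a=(\kappa-1)a+o(\|z\|)$. This is excluded by (4), as in Lemma IV.1. ∎

## VII. Final Remarks

On undirected graphs with $u\in(u^*,u_2)$, the outcome of a switch can be certified without structural balance and without any assumption on the stable manifold. On strongly connected balanced digraphs, Assumption 1 of [1] can be replaced by the explicit condition (7) and a majority margin. We have not treated unbalanced digraphs, undirected graphs with $u\ge u_2$, or more than two options. The worst-case margin beyond first order in $\sigma$ also remains open.
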